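# Half-Nat Accuracy of the Large-System Capacity Formula, and a Single-Crossing Law, for Rayleigh Channels with a Random Separable Variance Profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf H$ be an $N\times K$ Rayleigh fading matrix with a separable (Kronecker) variance profile. The profile may be random and need not be ergodic in one channel realization. Two results are proved for every $N$, $K$ and signal-to-noise ratio. First, the large-system formula, averaged over the profile, is a strict lower bound on the ergodic mutual information. Its total error is less than $m(\psi(m+1)-\log m)<1/2$ nat, where $m=\min(N,K)$ and $\psi$ is the digamma function. This constant is the best possible for each $N$ and $K$. Second, unless the entries of $\mathbf H$ are i.i.d. Gaussian, the power it needs for a given rate, divided by the power that the i.i.d. channel needs, increases strictly with the rate. Hence the two capacity curves meet at most once. Both results hold for isotropic inputs and for the best fixed input covariance, and both can fail for nonseparable profiles. The main tool is a positive integral that sums the exact eigenvalue moments of $\mathbf H\mathbf H^\dagger$.

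**Index Terms.** Random matrix, Wishart matrix, variance profile, eigenvalue moments, ergodic capacity, antenna correlation.

## I. Introduction

Multiantenna and code-division multiple-access (CDMA) systems are described by the model $\mathbf y=\sqrt\gamma\,\mathbf H\mathbf x+\mathbf w$. Here $\mathbf w$ is standard complex Gaussian noise, $\gamma$ is the signal-to-noise ratio (SNR), and the $N\times K$ matrix $\mathbf H$ is known to the receiver. When the entries of $\mathbf H$ have unequal variances, the mutual information is usually computed from the asymptotic eigenvalue distribution (AED) of $\mathbf H\mathbf H^\dagger$ as $N,K\to\infty$ [2]–[4]. The resulting large-system formula is then applied to systems with few antennas.

Hwang [1] computed the moments of the AED when the variance profile is random and nonergodic in one realization. He first conditions on the profile and then averages over it, and he simplifies the moments when the profile is a product of a row factor and a column factor. He also uses the moments to estimate the capacity of a channel with three transmit and two receive antennas. In the values he reports at 20 dB, the large-system estimates are close to the simulated capacity and lie below it.

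Limit theorems do not say what such an estimate guarantees for a given array. Nor do they give the shape of its capacity curve. For example, transmit correlation helps at low SNR and can hurt at high SNR [2], [11], but expansions at the two ends leave open how often the comparison reverses in between. We answer both questions for zero-mean complex Gaussian fading with a separable profile, which may have any distribution with a logarithmic moment.

- The large-system formula is always an achievable rate, and it is less than half a nat below the ergodic mutual information. This is the total error, not the error per antenna. We find its exact supremum for each $N$ and $K$ (Theorems 2 and 4).
- The power penalty relative to the i.i.d. channel increases with the rate, also when the input covariance is optimized. There is therefore at most one SNR at which correlation turns from a gain into a loss (Theorem 5). Two correlated channels compare in the same way when the eigenvalue ratios of one dominate those of the other (Theorem 3).

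Earlier work relates to these results as follows. Hachem, Khorunzhiy, Loubaton, Najim and Pastur [5] proved that the error of the large-system formula is $O(1/N)$ at fixed SNR, for bounded correlation matrices and comparable dimensions. Zhuang et al. [6] recently treated much more general correlation, with remainders that contain negative powers of the noise level. In the regime of [5] our bound does not improve the order of the error. It supplies the sign, and it stays valid when the SNR, the correlation and the dimensions vary freely. Nonasymptotic estimates based on concentration are given in [7], and Taricco [8] observed numerically that the relative error grows with the SNR and as the array becomes square.

Exact determinantal expressions for the mutual information are available [9], [10], but they involve cancellations and do not readily give inequalities. Comparisons at a fixed SNR by majorization appear in [4]. With one antenna at one end, the channel gain is a weighted sum of exponential variables, and our crossing question is then close to the unique crossing problem of Diaconis and Perlman [12], [13]. To our knowledge, the sign of the error, its sharp bound and the single crossing are new for channels with several antennas and correlation at both ends.

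The proofs use the moment formula of Hanlon, Stanley and Stembridge [14] and a Laplace transform computed by Haagerup and Thorbjørnsen [15]. Character expansions were applied to this channel in [10], and Gaussian integration by parts in [5]. The conformal map in Appendix III is a comb function in the sense of [18].

Section II gives the definitions. Section III treats a fixed realization of the profile, and Section IV averages over the profile. Section V contains applications and counterexamples for nonseparable profiles, and Section VI concludes. The longer proofs are in the appendices.

## II. Preliminaries

Logarithms are natural, $m=\min(N,K)$, and $\mathbf G$ is an $N\times K$ matrix with i.i.d. $\mathcal{CN}(0,1)$ entries.

**Definition 1 (Random Separable Profile).** The channel has a random separable profile if
$$\mathbf H=\mathbf B^{1/2}\mathbf G\mathbf A^{1/2},$$
where $(\mathbf A,\mathbf B)$ is a random pair of positive semidefinite matrices independent of $\mathbf G$. We assume that $\mathrm E\log(1+\operatorname{tr}\mathbf A\operatorname{tr}\mathbf B)<\infty$ and that $\mathbf H\ne\mathbf 0$ with positive probability. The channel is *white* if it has the law of $c\mathbf G$ for a constant $c>0$. ∎

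Let $a=(a_1,\dots,a_K)$ and $b=(b_1,\dots,b_N)$ be the eigenvalues of $\mathbf A$ and $\mathbf B$. Given $(\mathbf A,\mathbf B)$, the matrix $\mathbf H$ is unitarily equivalent to one with independent entries of variances $b_ia_k$. This is the decomposable profile of [1, Theorem 2].

**Definition 2 (Conditional Mutual Information and Slope).** With the expectation taken over $\mathbf G$ only, put
$$\mathcal I(a,b)=\mathrm E\log\det(\mathbf I+\mathbf H\mathbf H^\dagger),\qquad \mathcal S(a,b)=\frac{d}{d\gamma}\mathcal I(\gamma a,b)\Big|_{\gamma=1}.\qquad ∎$$

Note that $\mathcal I(\gamma a,b)=\mathcal I(a,\gamma b)$, that $\mathcal I(a,b)=\mathcal I(b,a)$, and that $0\le\mathcal S\le m$.

**Definition 3 (Large-System Formula [2], [3], [5]).** Let $(\delta,\tau)$ be the unique nonnegative solution of
$$\delta=\sum_{i=1}^N\frac{b_i}{1+\tau b_i},\qquad \tau=\sum_{k=1}^K\frac{a_k}{1+\delta a_k}.\tag{1}$$
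The large-system formula is
$$\mathcal V(a,b)=\sum_k\log(1+\delta a_k)+\sum_i\log(1+\tau b_i)-\delta\tau.\qquad ∎\tag{2}$$

This is $N$ times the integral of $\log(1+\lambda)$ against the AED of the profile. The solution of (1) is unique and locally bounded, so $\mathcal V$ is continuous. For positive $a$ and $b$ the solution is smooth, because the Jacobian of (1) satisfies
$$1-\sum_k\frac{a_k^2}{(1+\delta a_k)^2}\sum_i\frac{b_i^2}{(1+\tau b_i)^2}>1-\frac\tau\delta\cdot\frac\delta\tau=0.$$
Since (2) is stationary in $(\delta,\tau)$,
$$\frac{\partial\mathcal V}{\partial a_k}=\frac{\delta}{1+\delta a_k},\qquad \frac{\partial\mathcal V}{\partial b_i}=\frac{\tau}{1+\tau b_i}.\tag{3}$$
Deleting zero entries of $a$ or $b$ changes neither $\mathcal I$ nor $\mathcal V$. Both vanish if $a=0$ or $b=0$, and both are positive otherwise.

**Definition 4 (Auxiliary Variables).** Let $e_q$ be the $q$-th elementary symmetric polynomial and let $D_a(y)=\prod_k(1+a_ky)$. For i.i.d. unit-mean exponential variables $X_k$ and $y>-1/\max_k a_k$, put
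$$T_y=\sum_k\frac{a_kX_k}{1+a_ky}.$$
For $s>0$, let $M_s$ be a sum of independent Bernoulli variables with means $b_is/(1+b_is)$, and put
$$R_q(s)=\Pr\{M_s>q\}=\frac{\sum_{n>q}e_n(b)s^n}{D_b(s)}.\qquad ∎\tag{4}$$

Finally, with $\psi$ the digamma function, let
$$c_m=m\bigl(\psi(m+1)-\log m\bigr).$$
Thus $c_1\approx0.423$, $c_2\approx0.459$ and $c_3\approx0.473$. The standard bounds on $\psi$ give $c_m<1/2$ and $c_m\to1/2$.

## III. Mutual Information Conditioned on a Realization of the Profile

In this section $a$ and $b$ are deterministic. The series of eigenvalue moments of $\mathbf H\mathbf H^\dagger$ for the mutual information diverges, but it can be summed to an integral without cancellations.

**Theorem 1.** Let all entries of $a$ and $b$ be positive. There are functions $U_0,\dots,U_{K-1}$ on $(0,\infty)$, depending only on $a$, such that
$$\Pr\{T_y>s\}=e^{-sy}\sum_{q=0}^{K-1}U_q(s)\frac{(sy)^q}{q!},\qquad y\ge0.\tag{5}$$
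They satisfy $0\le U_q\le1$, and
$$\mathcal I(a,b)=\sum_{q=0}^{m-1}\int_0^\infty U_q(s)R_q(s)\frac{ds}{s}.\tag{6}$$
Let $a^{(k)}$ be $a$ with $a_k$ removed. Let $f_k$ be the density of $T_0+a_kX'$, where $X'$ is a further independent unit-mean exponential variable. Then
$$\frac{\partial\mathcal I}{\partial a_k}=\sum_{q=0}^{m-1}q!\,e_q(a^{(k)})\int_0^\infty f_k(s)\,s^{-q-1}R_q(s)\,ds.\tag{7}$$

*Proof:* See Appendix I. ∎

The next theorem is our first main result. The SNR is absorbed in $a$.

**Theorem 2.** For all nonzero $a\in[0,\infty)^K$ and $b\in[0,\infty)^N$,
$$0<\mathcal I(a,b)-\mathcal V(a,b)<c_m<\tfrac12.\tag{8}$$
For each $N$ and $K$, the infimum of $\mathcal I-\mathcal V$ is $0$ and its supremum is $c_m$.

*Proof:* The lower bound is proved in Appendix II and the upper bound in Appendix III. The difference tends to $0$ as $a\to0$.

For the supremum, let $a$ have $m$ entries equal to $\gamma$, let $b$ have $m$ entries equal to $1$, and let the other entries vanish. The squared Gram–Schmidt lengths of an $m\times m$ standard Gaussian matrix are gamma variables of shapes $1,\dots,m$. Hence, as $\gamma\to\infty$,
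$$\mathcal I-m\log\gamma\to\sum_{l=1}^m\psi(l)=m\psi(m+1)-m.$$
By (1), $\tau=\gamma\delta$ and $\delta\tau\to m$, so $\mathcal V-m\log\gamma\to m\log m-m$. The difference tends to $c_m$. ∎

Thus the square i.i.d. channel at infinite SNR is the worst case among all separable profiles.

For a rate $R>0$, let $\gamma_{a,b}(R)$ be the SNR at which $\mathcal I(\gamma a,b)=R$. Let $\sigma_{a,b}(R)=\mathcal S(\gamma_{a,b}(R)\,a,b)$ be the slope at that rate. Then
$$\frac{d}{dR}\log\gamma_{a,b}(R)=\frac1{\sigma_{a,b}(R)}.\tag{9}$$

**Theorem 3.** Let $a,a'\in(0,\infty)^K$ and $b,b'\in(0,\infty)^N$ be arranged in nonincreasing order. Suppose that $a_k'/a_k$ is nonincreasing in $k$, that $b_i'/b_i$ is nonincreasing in $i$, and that these two sequences are not both constant. Then
$$\sigma_{a',b'}(R)<\sigma_{a,b}(R)\qquad\text{for every }R>0,$$
and $\gamma_{a',b'}(R)/\gamma_{a,b}(R)$ is strictly increasing in $R$.

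*Proof:* See Appendix IV. ∎

The hypothesis says that every ratio of a larger to a smaller eigenvalue is at least as large in the primed channel. No normalization of the total power is needed.

## IV. Unconditional Mutual Information and Capacity

Now let $\mathbf H$ be as in Definition 1. For a deterministic input covariance $\mathbf P\succeq0$ with $\operatorname{tr}\mathbf P=K$, put
$$I_{\mathbf P}(\gamma)=\mathrm E\log\det(\mathbf I+\gamma\mathbf H\mathbf P\mathbf H^\dagger),\qquad C(\gamma)=\max_{\mathbf P}I_{\mathbf P}(\gamma).$$
The expectation now includes the profile. The matrix $\mathbf H\mathbf P^{1/2}$ has the law of a separable channel with $\mathbf A$ replaced by $\mathbf P^{1/2}\mathbf A\mathbf P^{1/2}$. Denote the eigenvalues of this matrix by $a_{\mathbf P}$, and let
$$V_{\mathbf P}(\gamma)=\mathrm E\,\mathcal V(\gamma a_{\mathbf P},b).$$
By dominated convergence and Theorem 2, $I_{\mathbf P}$ and $V_{\mathbf P}$ are continuous in $(\mathbf P,\gamma)$. Their maxima over $\mathbf P$ are therefore attained.

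**Theorem 4.** Let $\mathbf H$ have a random separable profile and let $\gamma>0$. Then $0<I_{\mathbf I}(\gamma)-V_{\mathbf I}(\gamma)<c_m$. If $\mathbf P^\circ$ maximizes $V_{\mathbf P}(\gamma)$, then
$$V_{\mathbf P^\circ}(\gamma)<I_{\mathbf P^\circ}(\gamma)\le C(\gamma)<V_{\mathbf P^\circ}(\gamma)+c_m.$$

*Proof:* Averaging (8) gives $0<I_{\mathbf P}-V_{\mathbf P}<c_m$ whenever $\mathbf H\mathbf P^{1/2}\neq\mathbf 0$ with positive probability. This applies to $\mathbf I$, to $\mathbf P^\circ$ and to a maximizer $\mathbf P^*$ of $I_{\mathbf P}$. Finally, $V_{\mathbf P^*}\le V_{\mathbf P^\circ}$. ∎

Let $I_0(\gamma)=\mathrm E\log\det(\mathbf I+\gamma\mathbf G\mathbf G^\dagger)$, which is the capacity of the i.i.d. channel [19]. Denote the inverse functions of $I_0$, $I_{\mathbf P}$ and $C$ by $\gamma_0$, $\gamma_{\mathbf P}$ and $\gamma_*$. Our second main result is the following.

**Theorem 5.** Let $\mathbf H$ have a random separable profile and not be white. Then the power penalties
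$$\frac{\gamma_{\mathbf I}(R)}{\gamma_0(R)}\qquad\text{and}\qquad\frac{\gamma_*(R)}{\gamma_0(R)}$$
are strictly increasing in $R>0$. Consequently, for every $c>0$, each of the functions $I_{\mathbf I}(\gamma)-I_0(c\gamma)$ and $C(\gamma)-I_0(c\gamma)$ has at most one zero in $(0,\infty)$. If it has one, it is positive before the zero and negative after it.

*Proof:* See Appendix V. ∎

Single crossing is not in general preserved by averaging. The passage from Theorem 3 to Theorem 5 needs a concavity property of the i.i.d. channel, which is Lemma 4.

## V. Applications

### A. Correlated Fading in MIMO

By Theorem 4, a designer may optimize the input covariance for the large-system formula instead of the true mutual information. The predicted rate is then achievable, and it is within $1/2$ nat (about $0.72$ bit) of capacity. This holds for every Kronecker-correlated Rayleigh channel, however ill-conditioned.

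Next let $\mathbf A\ne\mathbf I$ and $\mathbf B$ be deterministic and nonsingular, with $\operatorname{tr}\mathbf A=K\le N=\operatorname{tr}\mathbf B$. By the known expansions [2], [11], the penalty $\gamma_*/\gamma_0$ tends to $1/\max_ka_k<1$ as $R\to0$. As $R\to\infty$, its limit is at least $(\det\mathbf A)^{-1/K}>1$. Theorem 5 then gives exactly one threshold SNR. Correlation increases the capacity below it and decreases the capacity above it.

Theorem 5 also covers keyhole and multiple-scattering channels $\mathbf H=\mathbf Z_1\mathbf G'\mathbf Z_2$, where $\mathbf G'$ is i.i.d. complex Gaussian of any size and independent of $(\mathbf Z_1,\mathbf Z_2)$. One takes $\mathbf B=\mathbf Z_1\mathbf Z_1^\dagger$ and $\mathbf A=\mathbf Z_2^\dagger\mathbf Z_2$, subject to the assumptions of Definition 1.

### B. Synchronous CDMA with Flat Fading

Take complex Gaussian spreading sequences, so that $\mathbf B=\mathbf I/N$, and let $a_k$ be the received SNR of user $k$. Then $\delta$ is the multiuser efficiency of Tse and Hanly [20], and
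$$\mathcal V=\sum_k\log(1+\delta a_k)+N(\delta-1-\log\delta).$$
This is the formula of Shamai and Verdú [21], evaluated at the realized powers. Let the powers have any joint law with a logarithmic moment. By Theorem 4, the average of $\mathcal V/N$ is an achievable spectral efficiency. It is within $1/(2N)$ nat per chip of the ergodic sum rate, for any number of users.

### C. Nonseparable Profiles

For a general profile, the large-system formula is obtained from Girko's equation (see [1], [2]). It is additive over diagonal blocks. For a profile with constant row and column sums, it equals the formula for the white channel with the same sums. Each of our three inequalities can fail in this generality.

1) *Upper bound.* For the $N\times N$ identity profile, the error tends to $Nc_1$ as $\gamma\to\infty$. This exceeds $1/2$ when $N\ge2$.

2) *Lower bound.* Put unit variances at positions $(i,i)$ and $(i,i+1\bmod N)$, and zeros elsewhere. The determinant is a sum of two independent products $Z$ and $Z'$, each of $N$ standard complex Gaussian variables. Averaging over their relative phase gives
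$$\mathrm E\log|Z+Z'|^2=\mathrm E\max(\log|Z|^2,\log|Z'|^2)=N\psi(1)+O(\sqrt N).$$
The corresponding large-system value is $N(\log2-1)$. Since $\psi(1)<\log2-1$, the formula overestimates the mutual information when $N$ and then $\gamma$ are large.

3) *Monotone penalty.* The $2\times2$ profile $\operatorname{diag}(2,2)$ has the same total power as $\mathbf G$, so $\gamma_{\mathbf I}/\gamma_0\to1$ as $R\to0$. Its expected log-determinant is $2\psi(1)+2\log2$, against $2\psi(1)+1$ for $\mathbf G$. Hence $\gamma_{\mathbf I}/\gamma_0\to\sqrt e/2<1$ as $R\to\infty$.

## VI. Conclusions

For Rayleigh channels with a random separable profile, the large-system formula is a guarantee at every finite size. It is a strict lower bound whose total error is below $c_m<1/2$ nat, and $c_m$ cannot be reduced. For the same channels, the power penalty relative to i.i.d. fading is monotone in the rate, so the capacity curves cross at most once.

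Separability cannot simply be dropped. We have not treated non-Gaussian entries, line-of-sight components, or a transmitter that knows $\mathbf G$. In particular, the numerical example in [1], which has a nonseparable profile and uniform entries, is outside the scope of the theorems.

## Appendix I. Proof of Theorem 1

### A. The Functions $U_q$

Let $s_{p|q}$ be the Schur polynomial of the hook partition $(p+1,1^q)$. Its generating function is [16, Ch. I, §3]
$$\sum_{p,q\ge0}s_{p|q}(a)(-u)^py^q=\frac{D_a(y)/D_a(u)-1}{y-u}=\sum_{q=0}^{K-1}y^q\,\frac{\sum_{n>q}e_n(a)u^{n-q-1}}{D_a(u)}.\tag{10}$$
We have $\mathrm Ee^{(y-u)T_y}=D_a(y)/D_a(u)$. Therefore the middle expression is the Laplace transform, at $u$, of $s\mapsto e^{sy}\Pr\{T_y>s\}$. The last expression is a polynomial in $y$ whose coefficients are proper rational functions of $u$. Inverting the transform proves (5), and shows that $s^qU_q(s)/q!$ has the coefficient of $y^q$ as its Laplace transform.

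Expanding this coefficient in $u$, and also applying (10) to $b$, gives
$$\int_0^\infty s^{p+q}U_q(s)\,ds=p!\,q!\,s_{p|q}(a),\qquad R_q(z)=\sum_{p\ge0}(-1)^ps_{p|q}(b)z^{p+q+1}.\tag{11}$$
The second identity holds near $z=0$.

The derivative of the middle expression of (10) with respect to $a_k$ is
$$\frac{D_{a^{(k)}}(y)}{(1+a_ku)D_a(u)}.$$
Since $1/((1+a_ku)D_a(u))$ is the Laplace transform of $f_k$,
$$\frac{\partial U_q(s)}{\partial a_k}=q!\,e_q(a^{(k)})\,s^{-q}f_k(s)\ge0.\tag{12}$$

Write $\Pi(x)$ for a Poisson variable with mean $x$. If all $a_k$ equal $c$, then $\Pr\{T_y>s\}=\Pr\{\Pi(s/c+sy)<K\}$. Splitting this Poisson variable in two shows that $U_q(s)=\Pr\{\Pi(s/c)<K-q\}$. For general $a$, (12) places $U_q$ between the values for $c=\min_ka_k$ and $c=\max_ka_k$. Thus $0\le U_q\le1$, and $U_q$ decays exponentially.

### B. Summation of the Moments

Hanlon, Stanley and Stembridge [14] proved that
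$$\mathrm E\,s_\lambda(\mathbf H\mathbf H^\dagger)=h_\lambda\,s_\lambda(a)\,s_\lambda(b),$$
where $h_\lambda$ is the product of the hook lengths of $\lambda$. The rectangular case follows from the square case by padding with zeros. The $n$-th power sum equals $\sum_{p+q=n-1}(-1)^qs_{p|q}$, and the hook $(p+1,1^q)$ has $h_\lambda=n\,p!\,q!$. Hence
$$\frac{(-1)^{n-1}}n\,\mathrm E\operatorname{tr}(\mathbf H\mathbf H^\dagger)^n=\sum_{p+q=n-1}(-1)^pp!\,q!\,s_{p|q}(a)\,s_{p|q}(b).\tag{13}$$

Consider the two functions
$$F_1(z)=\mathrm E\operatorname{tr}\log(\mathbf I+z\mathbf H\mathbf H^\dagger),\qquad F_2(z)=\sum_{q<m}\int_0^\infty U_q(s)R_q(zs)\frac{ds}s,$$
which are analytic off $(-\infty,0]$. By (11) and (13), their termwise expansions at $0$ coincide.

In the sector $|\arg z|\le3\pi/4$, each of $\log(1+z)$ and $R_q(z)$ differs from its Taylor polynomial of degree $n-1$ by at most $C^n|z|^n$, for all $n\ge1$. For small $|z|$ this is Cauchy's estimate. For the remaining $z$, both the function and the polynomial are bounded by $C^n|z|^n$. Here and below, $C$ depends on $a$ and $b$ but not on $n$ or $z$.

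We also have $\mathrm E\operatorname{tr}(\mathbf H\mathbf H^\dagger)^n\le C^nn!$ and $\int_0^\infty s^{n-1}U_q(s)\,ds\le C^nn!$. Therefore
$$|F_1(z)-F_2(z)|\le C^nn!\,|z|^n\qquad(n\ge1)$$
throughout the sector. By Watson's uniqueness theorem [17, Ch. VIII], an analytic function with these bounds in a sector of opening greater than $\pi$ vanishes identically. Taking $z=1$ proves (6).

Formula (7) follows from (12) by differentiating under the integral. This is permitted because $s^{-q-1}R_q(s)$ is bounded and $f_k$ decays exponentially, locally uniformly in $a$. ∎

## Appendix II. Proof of the Lower Bound in Theorem 2

Take $\mathbf A$ and $\mathbf B$ diagonal, and put
$$t_k=[(\mathbf I+\mathbf H^\dagger\mathbf H)^{-1}]_{kk},\qquad u_i=[(\mathbf I+\mathbf H\mathbf H^\dagger)^{-1}]_{ii},\qquad Z=\sum_ib_iu_i.$$
Then
$$a_k\frac{\partial\mathcal I}{\partial a_k}=1-\mathrm Et_k,\qquad b_i\frac{\partial\mathcal I}{\partial b_i}=1-\mathrm Eu_i,\qquad\sum_kt_k-\sum_iu_i=K-N.\tag{14}$$

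**Lemma 1.** Let all entries of $a$ and $b$ be positive, and define $r_i$ by $\partial\mathcal I/\partial b_i=1/(b_i+r_i)$. Then
$$1-\mathrm Et_k=a_k\,\mathrm E\{t_kZ\}.\tag{15}$$
Whenever $b_i\ne b_j$, we also have
$$\operatorname{Cov}(u_i,u_j)=\frac{b_ib_j}{(b_i+r_i)(b_j+r_j)}\cdot\frac{r_i-r_j}{b_i-b_j}.\tag{16}$$

*Proof:* Let $\mathbf F=\mathbf H(\mathbf I+\mathbf H^\dagger\mathbf H)^{-1}$. Then $1-t_k=\sum_i\overline{H_{ik}}F_{ik}$, and the Wirtinger derivative $\partial F_{ik}/\partial H_{ik}$ equals $u_it_k$. Gaussian integration by parts gives $\mathrm E\{\overline{H_{ik}}F_{ik}\}=b_ia_k\mathrm E\{u_it_k\}$. Summing over $i$ proves (15).

For (16), put $\mathbf Y=\mathbf G\mathbf A^{1/2}$ and $\mathbf Q=\mathbf Y(\mathbf I+\mathbf Y^\dagger\mathbf B\mathbf Y)^{-1}\mathbf Y^\dagger$. Then
$$0\preceq\mathbf Q\preceq\mathbf B^{-1},\qquad u_i=1-b_iQ_{ii},\qquad \mathrm EQ_{ii}=\frac1{b_i+r_i}.$$
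Add a small real $\epsilon$ to the $(i,j)$ and $(j,i)$ entries of $\mathbf B$. This changes $\log\det(\mathbf I+\mathbf Y^\dagger\mathbf B\mathbf Y)$ by
$$2\epsilon\operatorname{Re}Q_{ij}-\epsilon^2\bigl(Q_{ii}Q_{jj}+\operatorname{Re}Q_{ij}^2\bigr)+O(\epsilon^3).$$
Multiplying row $i$ of $\mathbf Y$ by a phase preserves the law of $\mathbf Y$ and multiplies $Q_{ij}$ by that phase. Hence $\mathrm EQ_{ij}=\mathrm EQ_{ij}^2=0$.

On the other hand, the expected log-determinant depends on $\mathbf B$ only through its eigenvalues. Up to $O(\epsilon^4)$, the eigenvalue $b_i$ moves by $\epsilon^2/(b_i-b_j)$, and $b_j$ moves by the opposite amount. Comparing the terms of order $\epsilon^2$ gives
$$\mathrm EQ_{jj}-\mathrm EQ_{ii}=(b_i-b_j)\,\mathrm E\{Q_{ii}Q_{jj}\}.$$
This rearranges to (16). ∎

Fix $L>0$. The continuous function $\mathcal I-\mathcal V$ attains its minimum on the box $[0,L]^{K+N}$. We show that every minimizer has $a=0$ or $b=0$. The minimum is then $0$, and $\mathcal I-\mathcal V$ is positive at all points with $a\ne0$ and $b\ne0$. Since $L$ is arbitrary, this proves the lower bound.

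Suppose that a minimizer has $a\ne0$ and $b\ne0$, and delete its zero entries. Each remaining partial derivative of $\mathcal I-\mathcal V$ is nonpositive, and it is zero unless the coordinate equals $L$. By (3) and (14),
$$1-\mathrm Et_k\le\delta a_k\mathrm Et_k,\qquad r_i\ge1/\tau,\qquad r_i=1/\tau\ \text{ if }b_i<L.\tag{17}$$
The second condition gives $\mathrm Eu_i\ge1/(1+\tau b_i)$, so $\mathrm EZ\ge\delta$ by (1). From (15) and the first condition,
$$a_k\operatorname{Cov}(t_k,Z)=1-\mathrm Et_k-a_k\mathrm Et_k\,\mathrm EZ\le a_k\mathrm Et_k\,(\delta-\mathrm EZ)\le0.$$
Dividing by $a_k$, summing over $k$ and using (14), we obtain
$$\operatorname{Cov}\Bigl(\sum_iu_i,\,Z\Bigr)\le0.\tag{18}$$

Now (17) also shows that $r_i\ge r_j$ whenever $b_i>b_j$. By (16), $\operatorname{Cov}(u_i,u_j)\ge0$ whenever $b_i\ne b_j$. For each value $v$ taken by the entries of $b$, put $W_v=\sum_{i:b_i=v}u_i$. Then
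$$\operatorname{Cov}\Bigl(\sum_iu_i,\,Z\Bigr)=\sum_{v,v'}v'\operatorname{Cov}(W_v,W_{v'})\ge\sum_vv\operatorname{Var}W_v>0,$$
because $\sum_vW_v=\operatorname{tr}(\mathbf I+\mathbf H\mathbf H^\dagger)^{-1}$ is not constant. This contradicts (18). ∎

## Appendix III. Proof of the Upper Bound in Theorem 2

By the symmetry between $a$ and $b$, it suffices to prove that $\mathcal I-\mathcal V<c_K$. Delete the zero entries, and let $K'\le K$ be the number of entries of $a$ that remain. Let $(\delta,\tau)$ solve (1).

### A. Reduction to a Scalar Integral

In (6), use $U_q\le1$ for $s<\tau$ and $R_q\le1$ for $s>\tau$. By (4), and by integrating (5) over $y$,
$$\sum_q\frac{R_q(s)}s=\sum_i\frac{b_i}{1+b_is},\qquad\sum_q\frac{U_q(s)}s=\int_0^\infty\Pr\{T_y>s\}\,dy.$$
It follows that
$$\mathcal I\le\sum_i\log(1+\tau b_i)+\int_0^\infty\mathrm E(T_y-\tau)^+dy.$$
The mean $\mathrm ET_y$ decreases in $y$ and equals $\tau$ at $y=\delta$. Hence
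$$\int_0^\infty(\mathrm ET_y-\tau)^+dy=\sum_k\log(1+\delta a_k)-\delta\tau.$$
Put $y_0=-1/\max_ka_k$ and $J(y)=\mathrm E(T_y-\tau)^+-(\mathrm ET_y-\tau)^+$. Since $J>0$ on $(y_0,\infty)$,
$$\mathcal I-\mathcal V\le\int_0^\infty J(y)\,dy<\int_{y_0}^\infty J(y)\,dy.\tag{19}$$

### B. A Poisson Integral

On $(y_0,\infty)$ and on the upper half-plane $\mathbb C^+$, define
$$\phi(u)=\sum_k\log\frac{1+a_ku}{1+a_k\delta}-\tau(u-\delta).$$
On the real interval, $\phi$ is strictly concave with maximum $\phi(\delta)=0$, and it tends to $-\infty$ at both ends. On $\mathbb C^+$ we have $\operatorname{Im}\phi'<0$.

The integral $(2\pi\mathrm i)^{-1}\int e^{wx}w^{-2}dw$ along a vertical line equals $x^+$ if the line is to the right of $0$, and $(-x)^+$ if it is to the left. Moreover,
$$\mathrm Ee^{(u-y)(\tau-T_y)}=e^{\phi(y)-\phi(u)}.$$
Also, $J(y)=\mathrm E(\tau-T_y)^+$ for $y<\delta$, and $J(y)=\mathrm E(T_y-\tau)^+$ for $y>\delta$. So for every $y\ne\delta$,
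$$J(y)=\frac1\pi\operatorname{Im}\int_\delta^{\delta+\mathrm i\infty}\frac{e^{\phi(y)-\phi(u)}}{(u-y)^2}\,du.\tag{20}$$

We move the contour to the curve on which $\phi$ is real. For $0<\eta<K'\pi/\tau$, the function $x\mapsto\operatorname{Im}\phi(x+\mathrm i\eta)$ decreases strictly from $K'\pi-\tau\eta$ to $-\tau\eta$. It has one zero $x(\eta)$. As $\eta\to0$ this zero tends to $\delta$, because $\operatorname{Im}\phi(x+\mathrm i\eta)/\eta\to\phi'(x)$ for $x>y_0$. As $\eta\to K'\pi/\tau$ it tends to $-\infty$.

Along the curve $x(\eta)+\mathrm i\eta$, the function $\phi$ is real, has nonzero derivative, and runs from $0$ to $+\infty$. We may therefore parametrize the curve as $u(t)$, $t>0$, with $\phi(u(t))=t$.

The integrand of (20) is analytic in $\mathbb C^+$, and it is $O(|u|^{-3})$ at infinity when $\operatorname{Re}u$ is bounded above. So the contour can be moved to this curve. Integrate by parts in $t$. The boundary term is real, and we obtain
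$$J(y)=e^{\phi(y)}\int_0^\infty e^{-t}\,\frac{\operatorname{Im}u(t)}{\pi|u(t)-y|^2}\,dt.$$
Let $\omega$ be the Poisson integral in $\mathbb C^+$ of the function equal to $e^{\phi(y)}$ for $y>y_0$ and to $0$ elsewhere. By Tonelli's theorem,
$$\int_{y_0}^\infty J(y)\,dy=\int_0^\infty e^{-t}\,\omega(u(t))\,dt.\tag{21}$$

### C. Comparison with Equal Weights

The derivation of (21) used only $\delta>y_0$ and $\mathrm ET_\delta=\tau$. It therefore also applies to $K$ weights equal to $1$, with $\delta=0$ and $\tau=K$. Mark the objects of this case with a star, so that $\phi_*(u)=K(\log(1+u)-u)$. Let
$$\Omega=\{w:\operatorname{Im}w<K\pi\}\setminus(-\infty,0].$$

We claim that $\phi(\mathbb C^+)\subset\Omega$. The bound on the imaginary part is immediate. Every $x\le0$ equals $\phi(y)$ for some real $y>y_0$. For $u\in\mathbb C^+$, the quotient $(\phi(u)-\phi(y))/(u-y)$ is an average of $\phi'$ along a segment. It has negative imaginary part, so $\phi(u)\ne x$. This proves the claim.

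The same argument shows that $\phi_*$ maps $\mathbb C^+$ injectively into $\Omega$. As $u$ tends to the real axis or to infinity, $\phi_*(u)$ tends to $\partial\Omega$ or to infinity. So $\phi_*$ is a conformal map onto $\Omega$.

The function $\Theta=\omega_*\circ\phi_*^{-1}$ is bounded, nonnegative and harmonic in $\Omega$. If $w\to x\in(-\infty,0]$, every limit point of $\phi_*^{-1}(w)$ is a real $y>-1$ with $\phi_*(y)=x$. Hence $\Theta(w)\to e^x$.

It follows that $\Theta\circ\phi$ is bounded, nonnegative and harmonic in $\mathbb C^+$, with boundary values $e^{\phi(y)}$ on $(y_0,\infty)$. It is the Poisson integral of its boundary values, so $\Theta\circ\phi\ge\omega$. In particular,
$$\omega(u(t))\le\Theta(t)=\omega_*(u_*(t)).$$
By (21),
$$\int_{y_0}^\infty J(y)\,dy\le\int_{-1}^\infty J_*(y)\,dy.\tag{22}$$

It remains to evaluate the right side. In the starred case $T_y=\Gamma/(1+y)$, where $\Gamma$ is a gamma variable of shape $K$. For $x\ge K\epsilon$,
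$$\int_{\epsilon-1}^\infty\Bigl(\frac x{1+y}-K\Bigr)^+dy=x\log\frac x{K\epsilon}-x+K\epsilon.$$
For $0<x<K\epsilon$ the two sides differ by at most $K\epsilon$. Take the expectation with $x=\Gamma$, subtract the value at $x=K$, and let $\epsilon\to0$. This gives
$$\int_{-1}^\infty J_*(y)\,dy=\mathrm E\{\Gamma\log(\Gamma/K)\}=K\bigl(\psi(K+1)-\log K\bigr)=c_K.$$
Together with (19) and (22), this proves the upper bound. ∎

## Appendix IV. Proof of Theorem 3

By Newton's inequalities, the elementary symmetric polynomials of a positive vector form a log-concave sequence. In particular, $M_s$ has a log-concave distribution.

**Lemma 2.** For $0\le q<N$, let $\varepsilon_q(s)=sR_q'(s)/R_q(s)$.

1) $\varepsilon_q(s)$ is nondecreasing in $q$ and strictly decreasing in $s$.

2) $R_{q+1}(s)/(sR_q(s))$ is nonincreasing in $s$.

*Proof:* Write $M=M_s$. From (4),
$$\varepsilon_q=\mathrm E\{M\mid M>q\}-\mathrm EM,\qquad s\varepsilon_q'=\operatorname{Var}(M\mid M>q)-\operatorname{Var}M.$$
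The first identity gives the monotonicity in $q$. To see that $\varepsilon_q'\le0$, it suffices by induction on $q$ to show that
$$\operatorname{Var}(M\mid M>q)\le\operatorname{Var}(M\mid M\ge q).\tag{23}$$

Let $p=\Pr\{M=q\mid M\ge q\}$. Let $Y$ have the law of $M-q$ given $M>q$, with mean $\mu$ and variance $v$. The right side of (23) equals $(1-p)v+p(1-p)\mu^2$. So we need $v\le(1-p)\mu^2$.

A log-concave law has nondecreasing hazard rates. This gives $\mu\le1/p$, and also
$$\sum_{n\ge l}\Pr\{Y\ge n\}\le\mu\Pr\{Y\ge l\}\qquad(l\ge1).$$
Summing over $l$ yields $\mathrm E\{Y(Y+1)\}/2\le\mu^2$. Hence $v\le\mu^2-\mu\le(1-p)\mu^2$, which proves (23). The decrease is strict because $\varepsilon_q$ is rational and goes from $q+1$ to $0$.

For part 2), the ratio equals $\mathrm E\{e_{M+1}(b)/e_M(b)\mid M>q\}$. The quantity $e_{n+1}/e_n$ is nonincreasing in $n$, and the conditional law of $M$ increases stochastically with $s$. ∎

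Define
$$\kappa_k=\frac d{d\gamma}\log\frac{\partial\mathcal I}{\partial a_k}(a,\gamma b)\Big|_{\gamma=1}.$$

**Lemma 3.** If $a_k>a_l$, then $\kappa_k<\kappa_l$.

*Proof:* Let $\pi_k$ be the probability law on pairs $(q,s)$, with $0\le q<m$ and $s>0$, proportional to
$$q!\,e_q(a^{(k)})\,f_k(s)\,s^{-q-1}R_q(s).$$
By (7), $\kappa_k$ is the mean of $\varepsilon_q(s)$ under $\pi_k$. The density of $\pi_l$ with respect to $\pi_k$ is proportional to
$$\rho(q,s)=\frac{e_q(a^{(l)})}{e_q(a^{(k)})}\cdot\frac{f_l(s)}{f_k(s)}.$$
We must show that $\rho$ and $\varepsilon$ have positive covariance under $\pi_k$.

Let $\tilde e_q$ be the elementary symmetric polynomials of $a$ with both $a_k$ and $a_l$ removed, and let $\tilde e_{-1}=0$. The first factor of $\rho$ is
$$\frac{\tilde e_q+a_k\tilde e_{q-1}}{\tilde e_q+a_l\tilde e_{q-1}}.$$
It is nondecreasing in $q$, by log-concavity and because $a_k>a_l$.

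Let $F$ be the density of $T_0+a_kX'+a_lX''$, with $X''$ one more independent unit-mean exponential variable. Laplace transforms give $f_l=F+a_kF'$ and $f_k=F+a_lF'$. As a convolution of exponential densities, $F$ is log-concave. It is also analytic and not log-linear, so $F'/F$ is strictly decreasing. Hence $f_l/f_k$ is strictly decreasing in $s$.

Thus $\rho$ and $\varepsilon$ are both bounded, nondecreasing in $q$, and strictly decreasing in $s$. Their conditional covariance given $q$ is therefore positive. By part 2) of Lemma 2, the conditional law of $s$ given $q$ decreases stochastically in $q$. So $\mathrm E\{\rho\mid q\}$ and $\mathrm E\{\varepsilon\mid q\}$ are both nondecreasing in $q$, and their covariance is nonnegative. The law of total covariance completes the proof. ∎

We now prove Theorem 3. By symmetry, we may change $a$ and $b$ one at a time. Multiplying either vector by a constant does not change $\sigma_{a,b}$. So assume that $b'=b$ and that $d_k=\log(a_k'/a_k)$ is nonincreasing and not constant.

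Fix $R$. For $0\le t\le1$, let $a_k(t)=a_ke^{td_k-c(t)}$, where $c(t)$ is chosen so that $\mathcal I(a(t),b)=R$. Put $p_k=a_k\,\partial\mathcal I/\partial a_k>0$, evaluated at $a(t)$. Then
$$c'(t)=\frac{\sum_kp_kd_k}{\sum_kp_k},\qquad a_k\frac{\partial\mathcal S}{\partial a_k}=p_k\kappa_k.$$
Consequently,
$$\frac d{dt}\mathcal S(a(t),b)=\sum_kp_k\kappa_k\bigl(d_k-c'(t)\bigr)=\frac{\sum_{k<l}p_kp_l(\kappa_k-\kappa_l)(d_k-d_l)}{\sum_kp_k}.$$
The vector $a(t)$ stays in nonincreasing order, and equal entries have equal $\kappa$. By Lemma 3, every term of the last sum is nonpositive. For $t>0$, the term with $k=1$ and $l=K$ is negative. Hence $\sigma_{a',b}(R)<\sigma_{a,b}(R)$. The statement about the ratio of SNRs follows from (9). ∎

## Appendix V. Proof of Theorem 5

### A. Concavity for the I.I.D. Channel

Let $\sigma_0(R)$ be the slope of the i.i.d. channel at rate $R$, with $\sigma_0(0)=0$.

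**Lemma 4.** The function $\sigma_0$ is strictly concave on $[0,\infty)$.

*Proof:* Put $\mathbf W=\mathbf G^\dagger\mathbf G$, $n=N+K$ and $d=N-K$. Haagerup and Thorbjørnsen [15, §6] proved that
$$g(t):=\mathrm E\operatorname{tr}(\mathbf We^{-t\mathbf W})=NK\,\frac{{}_2F_1(1-N,1-K;2;t^2)}{(1+t)^n}.$$
Let $h=-tg'/g$. Then $h(0)=0$, and $h>0$ on $(0,\infty)$. The hypergeometric factor $Y$ is a polynomial in $t$ of degree $2m-2$ with nonnegative coefficients. Therefore
$$h(t)\ge\frac{nt}{1+t}-(2m-2)\ge2-\frac n{1+t}.\tag{24}$$

With $\mathsf D=t\,d/dt$, the hypergeometric equation reads
$$\mathsf D(\mathsf D+2)Y=t^2(\mathsf D+2-2N)(\mathsf D+2-2K)Y.$$
Substituting $\mathsf DY/Y=nt/(1+t)-h$ gives $(1-t^2)\,th'=P(t,h)$, where
$$P(t,\theta)=-\theta(2-\theta)+nt(3-2\theta)+t^2\bigl(d^2-(2-\theta)^2\bigr).$$

We first show that $h\ge1$ on $[1,\infty)$. Suppose that $t\ge1$ and $h(t)=\theta<1$. By (24), $n\ge(2-\theta)(1+t)$, so
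$$P(t,\theta)\ge(2-\theta)\bigl(-\theta+t(3-2\theta)+t^2(1-\theta)\bigr)>0.$$
This forces $t>1$ and $h'(t)<0$. Thus $h$ stays below $1$ and keeps decreasing on $[t,\infty)$, which contradicts (24).

Next fix $\theta\in(0,1)$. The polynomial $P(\cdot,\theta)$ has degree at most two, is negative at $0$, and is at least $2-2\theta$ at $1$. It has one zero $t_1$ in $(0,1)$. At a point where $h=\theta$, the derivative $h'$ is negative if the point is in $(0,t_1)$ and positive if it is in $(t_1,1)$. Since $h(0)=0$ and $h\ge1$ on $[1,\infty)$, the function $\theta-h$ changes sign exactly once, from positive to negative, at some point $t_\theta$.

Let $S(\gamma)=\gamma I_0'(\gamma)=\int_0^\infty e^{-t/\gamma}g(t)\,dt$. Integration by parts gives
$$\gamma S'(\gamma)=\int_0^\infty e^{-t/\gamma}g(t)\bigl(1-h(t)\bigr)dt.$$
Since $S$ is strictly increasing and $h>0$, the ratio $\kappa(\gamma)=\gamma S'/S$ lies in $(0,1)$. Fix $\gamma_1$ and take $\theta=1-\kappa(\gamma_1)$. Then
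$$e^{t_\theta/\gamma}S(\gamma)\bigl(\kappa(\gamma)-\kappa(\gamma_1)\bigr)=\int_0^\infty e^{(t_\theta-t)/\gamma}g(t)\bigl(\theta-h(t)\bigr)dt.$$
The right side is strictly decreasing in $\gamma$ and vanishes at $\gamma_1$. Hence $\kappa(\gamma)<\kappa(\gamma_1)$ for $\gamma>\gamma_1$. Since $\sigma_0'(I_0(\gamma))=\kappa(\gamma)$, the lemma follows. ∎

### B. Isotropic Input

For all nonnegative $a$ and $b$,
$$\mathcal S(a,b)\le\sigma_0(\mathcal I(a,b)).\tag{25}$$
Equality holds only if $a=0$, or $b=0$, or both vectors are constant.

For positive vectors this is Theorem 3, with constant vectors as the unprimed pair. Suppose that $a$ and $b$ are nonzero but some entries vanish. Replace those entries by a small $\epsilon>0$. By Theorem 3, the slope at rate $R$ is below $\sigma_0(R)$ and decreases as $\epsilon$ decreases. Letting $\epsilon\to0$ gives strict inequality in this case too.

Average (25) over the profile and apply Jensen's inequality with Lemma 4:
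$$\gamma I_{\mathbf I}'(\gamma)=\mathrm E\,\mathcal S(\gamma a,b)\le\mathrm E\,\sigma_0(\mathcal I(\gamma a,b))\le\sigma_0(I_{\mathbf I}(\gamma)).$$
If equality holds throughout, then $\mathcal I(\gamma a,b)$ is almost surely a positive constant. Then $\mathbf A$ and $\mathbf B$ are almost surely multiples of the identity, with factors whose product is constant. So $\mathbf H$ is white. In every other case,
$$\frac d{dR}\log\frac{\gamma_{\mathbf I}(R)}{\gamma_0(R)}=\frac1{\gamma I_{\mathbf I}'(\gamma)}\Big|_{\gamma=\gamma_{\mathbf I}(R)}-\frac1{\sigma_0(R)}>0.$$

### C. Optimal Input Covariance

Let $R_1<R_2$, and let $\mathbf P$ be optimal at SNR $\gamma_*(R_2)$. Applying part B to $\mathbf H\mathbf P^{1/2}$ gives
$$\frac{\gamma_*(R_1)}{\gamma_0(R_1)}\le\frac{\gamma_{\mathbf P}(R_1)}{\gamma_0(R_1)}\le\frac{\gamma_{\mathbf P}(R_2)}{\gamma_0(R_2)}=\frac{\gamma_*(R_2)}{\gamma_0(R_2)}.$$
The second inequality is strict unless $\mathbf H\mathbf P^{1/2}$ is white.

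Suppose that it is white. Then $\mathbf P$ is invertible. Replace $\mathbf P$ by $\mathbf P^{1/2}(\mathbf I+\epsilon\mathbf X)\mathbf P^{1/2}$, where $\mathbf X$ is Hermitian and $\operatorname{tr}\mathbf P\mathbf X=0$. By unitary invariance, the derivative of the mutual information at $\epsilon=0$ is a positive multiple of $\operatorname{tr}\mathbf X$. Optimality forces $\operatorname{tr}\mathbf X=0$ for all such $\mathbf X$, so $\mathbf P=\mathbf I$. Then $\mathbf H$ is white, which was excluded. Thus $\gamma_*/\gamma_0$ is strictly increasing.

Finally, put $R=C(\gamma)$. Then $C(\gamma)-I_0(c\gamma)$ has the sign of $1/c-\gamma_*(R)/\gamma_0(R)$, which is strictly decreasing in $\gamma$. The same argument applies to $I_{\mathbf I}$. ∎
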